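# Label-Destroying Augmentation Can Make Graph Contrastive Learning Bayes-Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Contrastive Learning (GCL) trains an encoder on augmented views and then applies it to the original graph. Its theory usually assumes that a view keeps the label of its node, and an augmentation that destroys the label is expected to produce a trivial encoder. What does the optimal encoder actually compute on the original graph in that case? We answer this for the population spectral contrastive loss on sparse block models with $K$ classes and weakly informative features. Above an explicit drop rate $p_*$, no message-passing network of any fixed depth can classify a view appreciably better than by guessing. Yet a linear probe on the optimal $K$-dimensional embedding and the node's own features recovers the Bayes posterior of the original node, with vanishing error. For two balanced classes the threshold is sharp: at every drop rate below $p_*$, every such probe stays a constant distance from the posterior.

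## 1 Introduction

Graph contrastive methods such as GRACE (Zhu et al., 2020) delete edges and features at random, pull two views of a node together, and push views of different nodes apart. The standard explanation of their success is that a view has the same label as its node (Arora et al., 2019; Wang et al., 2022). HaoChen et al. (2021) relax this assumption, but their error bound scales with the error of the best classifier of views.

Liu, Tang and Liu (2024) study the *augmentation distance* $\delta_{aug}$ between the embeddings of an original node and its view. They argue that strong augmentation helps although it enlarges this distance, so that perfect alignment may be harmful. Their analysis also assumes label consistency. They set aside label-destroying augmentations on the grounds that these lead to trivial solutions.

Their distinction between original nodes and views suggests a question. The encoder is trained on one distribution and used on a richer one. **Can it classify the original nodes when the views cannot be classified at all?** Sparse graphs are a natural place to ask, because dropping edges can push a graph across the Kesten–Stigum threshold. Our contributions are as follows.

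(1) When the views are below that threshold, the contrastive optimum yields the Bayes posterior of the original node, uniformly in the depth and the vocabulary size (Theorem 2.4). Bounds based on the labeling error of views are vacuous here.

(2) For two balanced classes, this conclusion fails whenever the views are above the threshold (Theorem 2.5).

(3) In the first regime, every nearly aligned encoder has nearly trivial mean cross-entropy (Proposition 2.6).

The main theorems concern the spectral contrastive loss. Section 3.2 treats two forms of InfoNCE.

## 2 Augmentation and Label Consistency

### 2.1 Preliminaries

Let $\pi$ be a positive prior on $K\ge2$ classes. Let $B$ be a stochastic matrix with positive entries, reversible with respect to $\pi$, and let $\lambda>0$ be the largest modulus of its nontrivial eigenvalues. Each of $N$ nodes draws a label from $\pi$. Nodes with labels $a,b$ are adjacent with probability $dB_{ab}/(N\pi_b)$.

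Features are bags of words from a finite vocabulary. A node of class $a$ contains word $w$ an independent $\mathrm{Poisson}(\nu_a(w))$ number of times. The expected length $\kappa=\sum_w\nu_a(w)$ is the same for all classes, and $\bar\nu=\sum_a\pi_a\nu_a$ is positive. A *keyword* is a word whose rate depends on the class.

Fix $L\ge2$. As $N\to\infty$, the depth-$L$ neighborhood of a node converges in total variation to a random tree $v^0$. Its root label $y$ has law $\pi$. Each node of depth less than $L$ has $\mathrm{Poisson}(d)$ children, labeled according to $B$. The shape and the words are observed, and the labels are hidden. We work with this limit. An *encoder* is any function of the observed tree, which covers all message-passing networks with receptive field $L$.

The augmentation deletes each edge and each word occurrence independently with probability $p\in(0,1)$, and keeps the component of the root. Put $s=1-p$. We write $v^+$ for a view of $v^0$, $(v^1,v^2)$ for a positive pair, and $v^-$ for a view of an independent node.

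The law $P$ of a view is the same model with parameters $(sd,s\nu)$. It has the same countable support as the law $P_0$ of $v^0$. Thus an encoder determined on views is also determined on original nodes. We write $\mathbb E_0$ for expectation under $P_0$. Otherwise, expectations of functions, inner products and $\|\cdot\|$ refer to $P$. The Euclidean norm is $|\cdot|$.

The *skeleton* of a tree is its shape together with the number of word slots at each node. To *fill* a skeleton, generate labels from $\pi$ and $B$, and draw each word from $\nu_a/\kappa$ at a node of class $a$. Both $P_0$ and $P$ arise by filling a random skeleton. The posterior of the labels given the observed tree is the same for all such *filled laws*, and marks placed on the skeleton before filling do not change it.

Let $q(x)$ be this posterior for the root. Choose $\chi:[K]\to\mathbb R^{K-1}$ with mean zero and identity covariance under $\pi$, and set

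$$m(x)=\mathbb E[\chi(y)\mid x],\qquad\text{so that}\qquad q_a(x)=\pi_a\big(1+\chi(a)\cdot m(x)\big).$$

The label information in a view is $I=\mathbb E|m(v^+)|^2$. The information in one node's words is described by

$$\theta(w)=\sum_a\pi_a\chi(a)\frac{\nu_a(w)}{\bar\nu(w)},\qquad J=\sum_w\bar\nu(w)\,\theta(w)\theta(w)^{\top}.$$

**Assumption 2.1 (Weak Features).** For a fixed $R\ge 1$, we have $\kappa\le R$, and all eigenvalues of $J$ lie in $[\varepsilon/R,\varepsilon]$.

This allows rare decisive keywords, frequent faint keywords, and uninformative words. Throughout, $c$ and $C$ denote positive constants depending only on $(K,\pi,B,d,p,R)$, and $\varepsilon$ is smaller than such a constant. **No constant depends on $\varepsilon$, $L$ or the vocabulary size.**

**Definition 2.2 (Contrastive Optimum).** A contrastive optimum is a minimizer, over square-integrable encoders with values in $\mathbb R^K$, of the loss of HaoChen et al. (2021):

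$$\mathcal L_{\rm sp}(f)=-2\,\mathbb E\big[f(v^1)\cdot f(v^2)\big]+\mathbb E\big[(f(v^1)\cdot f(v^-))^2\big].$$

### 2.2 How Much Does a View Know About the Label

Define

$$p_*=1-\frac1{d\lambda^2}.$$

The condition $p>p_*$ is $sd\lambda^2<1$, which says that the views are below the Kesten–Stigum threshold.

**Lemma 2.3 (Information in a View).**

(a) If $p>p_*$, then $I\le C\varepsilon$ for every $L$.

(b) Let $L\ge C\log(1/\varepsilon)$. If $p<p_*$, then $I\ge c$. If $d\lambda^2>1$, then $\mathbb E_0|m|^2\ge c$.

This is a version of known results (Kesten and Stigum, 1966; Janson and Mossel, 2004; Kanade et al., 2016). Appendix A.2 proves the form we need.

For a uniform prior, the Bayes accuracy on views is at most $1/K+\sqrt I$. On original nodes it is at least $\mathbb E_0\sum_aq_a^2=(1+\mathbb E_0|m|^2)/K$. So when $p>p_*>0$, the original nodes can be classified above chance, while label consistency fails as badly as possible.

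### 2.3 What Is Learned When the Label Is Destroyed

**Theorem 2.4 (Destroyed Labels and Bayes Optimality).** Let $p>p_*$ and let $f$ be any contrastive optimum. There is a probe $W$, linear in $f$ and in the keyword counts of the root, such that

$$\mathbb E\,\|W(v^0)-q(v^0)\|_1\le C\sqrt\varepsilon,\qquad \mathbb E\,\|W(v^+)-\pi\|_1\le C\sqrt\varepsilon .$$

On original nodes, the error of $\arg\max_aW_a$ exceeds the depth-$L$ Bayes error by at most $C\sqrt\varepsilon$. If a node has $\kappa_0$ keywords on average, a linear classifier on $f$ alone has excess error at most $C\sqrt\varepsilon+\kappa_0$.

The proof is in Appendix A.5. The loss is given neither $B$ nor the list of keywords. Its optimum nevertheless contains the output of belief propagation on the original tree.

For example, take two balanced classes with $d=10$ and $\lambda=1/2$, so that $p_*=0.6$. Give each class its own keyword, occurring at rate $\varepsilon$. At any fixed drop rate above $0.6$, the views become unclassifiable as $\varepsilon\to0$. A linear classifier on the two-dimensional embedding still approaches the Bayes accuracy on original nodes.

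One might expect informative views to work at least as well. For recovering the posterior, they do not.

**Theorem 2.5 (Sharpness of the Threshold).** Let $K=2$, let $\pi$ be uniform, and suppose $0<p<p_*$ and $L\ge C\log(1/\varepsilon)$. Let $f$ be any contrastive optimum. Every probe $W$ that is affine in $f$, the word counts of the root and its degree satisfies

$$\mathbb E\,\|W(v^0)-q(v^0)\|_1\ge c.$$

The proof is in Appendix A.6. It shows that neighbors carrying no information can amplify the embedding's class signal by an arbitrarily large factor, although they leave the posterior unchanged. This converse concerns posterior estimation, and we do not claim a converse for classification accuracy.

### 2.4 Alignment and Downstream Performance

Following Liu et al. (2024), define

$$\delta_{aug}^2=\mathbb E|f(v^0)-f(v^+)|^2,\qquad \hat{\mathcal L}_{\rm CE}=-\mathbb E\log\frac{\exp(f(v^0)\cdot\mu_y)}{\sum_a\exp(f(v^0)\cdot\mu_a)}.$$

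Here $\mu_a$ is the class mean of $f$ under a fixed mixture of original nodes and views.

**Proposition 2.6 (Alignment Is Poisonous).** For a uniform prior, every encoder with values in the unit ball satisfies

$$\hat{\mathcal L}_{\rm CE}\ge\log K-(\delta_{aug}+\sqrt I)^2.$$

The proof is in Appendix A.7. When $p>p_*$, any constant improvement over $\log K$ therefore requires a constant augmentation distance. Theorem 2.4 identifies this misalignment for the learned probe:

$$\mathbb E\,\big\|\,W(v^0)-W(v^+)-\big(q(v^0)-\pi\big)\big\|_1\le C\sqrt\varepsilon .$$

The discrepancy between a node and its view is the entire class signal.

## 3 Understanding the Threshold

### 3.1 Spectrum Perspective

Let $T\phi(x)=\mathbb E[\phi(v^2)\mid v^1=x]$. The views are conditionally independent given $v^0$, so $T$ is a positive semidefinite Markov operator on $L^2(P)$. Let $n_w(x)$ be the word counts of the root. We call the functions in $\mathcal A=\mathrm{span}\{1,\deg,n_w\}$ *affine*.

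**Lemma 3.1 (Predicting the Other View).** Given $v^1=x$, the view $v^2$ can be generated as follows.

1. Draw all labels of $x$ from their posterior.
2. Keep each edge and word of $x$ with probability $s$.
3. At a node with label $a$, add $\mathrm{Poisson}(ps\nu_a(w))$ fresh copies of each word $w$. If its depth is less than $L$, also add $\mathrm{Poisson}(psd)$ fresh children with labels from $B_{a\cdot}$, each carrying an independent view of the remaining depth.
4. Keep the component of the root.

Consequently, every $\ell\in\mathcal A$ satisfies

$$T\ell=s\ell+p\,\mathbb E\ell+p\,\mathbb E[\ell\,\chi(y)]\cdot m.\tag{1}$$

Identity (1) is a form of Robbins' (1956) empirical Bayes formula. Predicting the words of the other view requires the posterior, and the identity holds at every tree, however atypical it is for a view.

**Lemma 3.2 (Spectrum of the Positive Pairs).** There is a constant $c_*>0$ such that every $\phi\in L^2(P)$ satisfies

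$$\langle\phi,T\phi\rangle\le s\|\phi\|^2+p\big((\mathbb E\phi)^2+|\mathbb E[\phi\, m]|^2\big)-c_*\operatorname{dist}(\phi,\mathcal A)^2.\tag{2}$$

The spectrum of $T$ above $s$ consists of exactly $K$ eigenvalues, counted with multiplicity. Contrastive optima exist, and their coordinates span the corresponding eigenspace.

Estimates in $L^2(P)$ alone say little about original nodes, which are very unlikely under $P$ when $L$ is large. We transfer the estimates by running the chain $T$ from an original node. Let $Q_j=P_0T^j$.

**Lemma 3.3 (From Original Nodes to Views).**

(a) There is a constant $k_0\ge1$ such that $\mathbb E_{Q_j}|\phi|\le\sqrt2\,\|\phi\|$ for all $j\ge k_0$ and all $\phi$.

(b) If $p>p_*$, then $\mathbb E_{Q_j}|m|^2\le C\varepsilon$ for all $j\ge1$.

The three lemmas are proved in Appendices A.1, A.3 and A.4. Iterating (1) expresses a leading eigenfunction through an affine function, the terms $m,Tm,T^2m,\dots$, and a remainder. The term $m$ is the posterior of the input. The later terms average the posteriors of re-augmented copies of the input, and they distort the first. Destroying the label removes these later terms and leaves $m$.

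### 3.2 Information Theory Perspective

With infinitely many negative samples, the InfoNCE loss of a critic $k$ is, up to an additive constant,

$$\mathcal L_{\rm NCE}(k)=-\mathbb E\,k(v^1,v^2)+\mathbb E_{v^1}\log\mathbb E_{v^-}e^{k(v^1,v^-)}.$$

**Corollary 3.4 (Whitened InfoNCE).** Fix the model and $L$, and let $p>p_*$. Consider critics $f(x)\cdot f(z)/\tau$, where $f$ takes values in $\mathbb R^{K-1}$ and has mean zero and identity covariance. Suppose $f_\tau$ is within $o(1/\tau)$ of the infimum of the loss as $\tau\to\infty$. Then, for large $\tau$, an affine classifier on $f_\tau$ and the root's keyword counts has excess error at most $C\sqrt\varepsilon$ on original nodes.

An unrestricted critic attains the mutual information bound when $k(x,z)=\log\frac{T(x,z)}{P(z)}+b(x)$ for some function $b$ (van den Oord et al., 2018). Write $\varnothing$ for an isolated root with no words, and $[w]$ for an isolated root with the single word $w$.

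**Proposition 3.5 (Unrestricted InfoNCE).** For every $p$ and every tree $x$, such a critic satisfies

$$e^{k(x,[w])-k(x,\varnothing)}=\frac{n_w(x)}{p\,\bar\nu(w)}+p\big(1+\theta(w)\cdot m(x)\big).$$

Both statements are proved in Appendix A.8. Since $J$ is invertible, these critic values and the root's word counts determine $m(x)$ exactly. The threshold in Section 2.3 therefore concerns what a linear probe can read from $K$ dimensions.

## 4 Conclusion

Label consistency is not necessary for GCL. In sparse block models with weak features, the contrastive optimum gives the Bayes posterior of an original node once its views have lost the label. For two balanced classes, it fails to do so at every drop rate below the threshold.

These are population results for unrestricted encoders, and the probe uses weights of order $\varepsilon^{-1/2}$. We prove no sample complexity bound and do not treat unit-norm InfoNCE at a fixed temperature. The results therefore do not contradict the decline that Liu et al. (2024) observe at very high drop rates. They show that loss of label consistency does not by itself force that decline.

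## References

- Arora, Khandeparkar, Khodak, Plevrakis, Saunshi. A theoretical analysis of contrastive unsupervised representation learning. ICML, 2019.
- Baranwal, Fountoulakis, Jagannath. Optimality of message-passing architectures for sparse graphs. NeurIPS, 2023.
- Betser, Gofer, Levi, Gilboa. InfoNCE induces Gaussian distribution. ICLR, 2026.
- Chen, Wang, He. From link prediction to linear community detection: a finite-sample guarantee for graph pretraining. arXiv:2611.15778, 2026.
- HaoChen, Wei, Gaidon, Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS, 2021.
- Janson, Mossel. Robust reconstruction on trees is determined by the second eigenvalue. Ann. Probab., 2004.
- Ji, Deng, Nakada, Zou, Zhang. The power of contrast for feature learning: a theoretical analysis. JMLR, 2023.
- Johnson, El Hanchi, Maddison. Contrastive learning can find an optimal basis for approximately view-invariant functions. ICLR, 2023.
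- Kanade, Mossel, Schramm. Global and local information in clustering labeled block models. IEEE Trans. Inf. Theory, 2016.
- Kesten, Stigum. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. Ann. Math. Statist., 1966.
- Last, Penrose. *Lectures on the Poisson Process.* Cambridge University Press, 2017.
- Liu, Tang, Liu. Perfect alignment may be poisonous to graph contrastive learning. ICML, 2024.
- van den Oord, Li, Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.
- Robbins. An empirical Bayes approach to statistics. Third Berkeley Symposium, 1956.
- Surgailis. On multiple Poisson stochastic integrals and associated Markov semigroups. Probab. Math. Statist., 1984.
- Tamkin, Glasgow, He, Goodman. Feature dropout: revisiting the role of augmentations in contrastive learning. NeurIPS, 2023.
- Tosh, Krishnamurthy, Hsu. Contrastive estimation reveals topic posterior information to linear models. JMLR, 2021a.
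- Tosh, Krishnamurthy, Hsu. Contrastive learning, multi-view redundancy, and linear models. ALT, 2021b.
- Wang, Zhang, Wang, Yang, Lin. Chaos is a ladder: a new theoretical understanding of contrastive learning via augmentation overlap. ICLR, 2022.
- Zhu, Xu, Yu, Liu, Wu, Wang. Deep graph contrastive representation learning. arXiv:2006.04131, 2020.

## A Theoretical Proof

An *item* of a node is one of its word occurrences or one of its child subtrees. Given $y=a$, a view is a Poisson process of root items. Denote its law by $P_a$, with expectation $\mathbb E_a$ and norm $\|\cdot\|_a$. A child is *bare* if it has no words and no children. At every depth, $P_a(\varnothing)\ge c_1:=e^{-d-R}$. We also use

$$\nu_a(w)=\bar\nu(w)\big(1+\chi(a)\cdot\theta(w)\big),\qquad\sum_w\bar\nu(w)\theta(w)=0.$$

### A.1 Proof of Lemma 3.1

Condition on $v^1$ and its labels. By Poisson splitting, the items deleted at each node of $v^1$ form an independent Poisson process with $p$ times the original intensity. The second view keeps each of them with probability $s$ and thins the subtree below it. It also keeps each edge and word of $v^1$ independently with probability $s$. This is the stated procedure.

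Hence $T\deg=s\deg+psd$ and $Tn_w=sn_w+ps\,\mathbb E[\nu_y(w)\mid x]$. For affine $\ell$, this says $T\ell=s\ell+p\sum_aq_a\,\mathbb E_a\ell$, which is (1). ∎

### A.2 Proof of Lemma 2.3

We begin with a one-step bound. Suppose that, given $y=a$, we observe a Poisson process $\xi$ with intensity $(1+\chi(a)\cdot\vartheta)\,d\eta$, where $\eta$ is finite and $\int\vartheta\,d\eta=0$. Put $\alpha=\int|\vartheta|^2d\eta$. We claim that for every $\gamma>0$,

$$\mathbb E\big|\mathbb E[\chi(y)\mid\xi]\big|^2\le(1+\gamma)\alpha+C_\gamma\alpha^2.\tag{3}$$

The left side is bounded, so we may assume $\alpha\le1$. Let $\mathbb E'$ refer to the Poisson process with intensity $\eta$. The likelihood ratios $\Lambda_a=\prod_{z\in\xi}(1+\chi(a)\cdot\vartheta(z))$ satisfy

$$\mathbb E'\Lambda_a\Lambda_b=\exp\big(\chi(a)^\top\Theta\chi(b)\big),\qquad\Theta=\int\vartheta\vartheta^\top d\eta.$$

Set $\Lambda=\sum_a\pi_a\Lambda_a$ and $V=\sum_a\pi_a\chi(a)\Lambda_a$. Expanding the exponential gives $\mathbb E'|V|^2=\alpha+O(\alpha^2)$ and $\mathbb E'(\Lambda-1)^2=O(\alpha^2)$.

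The left side of (3) is $\mathbb E'[|V|^2/\Lambda]$. The event $\Lambda\ge1/(1+\gamma)$ contributes at most $(1+\gamma)\mathbb E'|V|^2$. Its complement has probability $O_\gamma(\alpha^2)$ by Chebyshev's inequality, and there $|V|^2/\Lambda\le C\Lambda\le C$. This proves (3).

**(a)** Let $I^{(r)}$ be the information in a view of depth $r$, with $I^{(-1)}=0$, and put $\sigma=sd\lambda^2<1$. For a word item, $\vartheta=\theta$. For a subtree item $z$, $\vartheta(z)$ is the posterior mean of $\chi$ at its parent, so reversibility gives $|\vartheta(z)|\le\lambda|m(z)|$. Thus (3) bounds $I^{(r)}$ with

$$\alpha\le\sigma I^{(r-1)}+K\varepsilon.$$

Choose $\gamma$ with $(1+2\gamma)\sigma<1$. For small $\alpha$, the right side of (3) is at most $(1+2\gamma)\alpha$. For small $\varepsilon$, induction gives

$$I^{(r)}\le\frac{(1+2\gamma)K\varepsilon}{1-(1+2\gamma)\sigma}.$$

**(b)** Consider the model $(td,t\nu)$, where $t\in\{s,1\}$ and $\sigma_t=td\lambda^2>1$. Choose a unit vector $e$ such that $e\cdot\chi$ is an eigenfunction of $B$ with eigenvalue $\lambda'=\pm\lambda$.

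At a node $u$, let $Y_u$ be the sum of $e\cdot(tJ)^{-1}\theta(w)$ over its word occurrences. Given the label $y_u$, it has mean $e\cdot\chi(y_u)$. Its expected conditional variance is at most $R/(t\varepsilon)$. Put

$$S=(td\lambda')^{-L}\sum_{\operatorname{depth}(u)=L}Y_u.$$

Then $\mathbb E[S\mid y]=e\cdot\chi(y)$. Grouping pairs of nodes by the depth $i$ of their last common ancestor gives

$$\mathbb ES^2\le\Big(1+\frac R{t\varepsilon}\Big)\sigma_t^{-L}+\sum_{i<L}\sigma_t^{-i}\le C.$$

Finally, $1=\mathbb E[S\,e\cdot m]\le(\mathbb ES^2\cdot\mathbb E|m|^2)^{1/2}$ in this model. ∎

### A.3 Proof of Lemma 3.2

**Step 1: conditioning on the label.** Given $y=a$, the second view keeps each root item of the first with probability $s$ and moves it by a reversible Markov kernel $S_a$. It also receives an independent Poisson process with $p$ times the view intensity. The kernel $S_a$ fixes words and replaces a subtree by a second view of that subtree.

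This transition maps the exponential functional $e^{-\int u}\prod_z(1+u(z))$ to the same functional with $u$ replaced by $sS_au$. It therefore acts on the $n$-th Poisson chaos as $(sS_a)^{\otimes n}$ (Surgailis, 1984; for the orthogonal chaos decomposition see Last and Penrose, 2017, Chapter 18). In particular, at every depth,

$$\mathbb E[\phi(v^1)\phi(v^2)\mid y=a]\le s\|\phi\|_a^2+p(\mathbb E_a\phi)^2.\tag{4}$$

**Step 2: a gap outside the affine functions.** Let $u$ be a function of a child subtree, centered when the child's label $b$ has law $B_{a\cdot}$. We have $\operatorname{Var}_bu\ge c_1(\mathbb E_bu-u(\varnothing))^2$. Averaging over $b$ and using the law of total variance gives

$$\operatorname{Var}(\mathbb E_bu)\le\frac{\operatorname{Var}u}{1+c_1}.$$

By (4) at depth $L-1$, the quadratic form of $S_a$ on such functions is at most $s'=s+p/(1+c_1)<1$ times the squared norm.

Let $\ell_a$ be the projection of $\phi$ onto $\mathcal A$ in $L^2(P_a)$. It consists of the mean of $\phi$ and the part of the first chaos whose kernel is constant on subtrees. The remainder consists of a first-chaos term with a centered subtree kernel and of higher chaoses. These have correlations at most $ss'$ and $s^2\le ss'$, respectively. So (4) improves to

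$$\mathbb E[\phi(v^1)\phi(v^2)\mid y=a]\le s\|\phi\|_a^2+p(\mathbb E_a\phi)^2-s(1-s')\|\phi-\ell_a\|_a^2.\tag{5}$$

**Step 3: one affine function for all labels.** Let $\mathcal S$ consist of $\varnothing$, the trees $[w]$, and the root whose only item is a bare child. For $\ell=b_0+b_1\deg+\sum_wb_wn_w$, the Poisson formulas give

$$\|\ell\|_a^2\le C\Big(b_0^2+b_1^2+\sum_w\nu_a(w)b_w^2\Big)\le C'\,\mathbb E_a[\ell^2\mathbf 1_{\mathcal S}].$$

The second inequality holds because the three kinds of trees in $\mathcal S$ have probabilities at least $c$, $c\nu_a(w)$ and $c$, and $\ell$ takes the values $b_0$, $b_0+b_w$ and $b_0+b_1$ on them.

Now let $\ell$ be the affine function that agrees with $\phi$ on $\mathcal S$. The last display, applied to $\ell-\ell_a$, gives $\|\ell-\ell_a\|_a\le C\|\phi-\ell_a\|_a$. Hence $\|\phi-\ell\|_a\le C\|\phi-\ell_a\|_a$ for every $a$. Averaging (5) over $a$ proves (2), because

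$$\sum_a\pi_a(\mathbb E_a\phi)^2=(\mathbb E\phi)^2+|\mathbb E[\phi\,m]|^2.$$

**Step 4: the optimum.** By (2), the form of $T$ is at most $s$ on a subspace of codimension at most $K$. Define

$$g=\sum_wn_w\theta(w),\qquad\text{so that}\qquad\mathbb E[g\mid y]=sJ\chi(y),\quad\mathbb E\,gg^\top=sJ+s^2J^2.$$

By (1), the form exceeds $s$ on the $K$-dimensional span of $1$ and the coordinates of $g$. So there are exactly $K$ eigenvalues $\rho_0=1,\rho_1,\dots,\rho_{K-1}$ above $s$, and the remaining spectrum lies in $[0,s]$.

After a rotation, any encoder has coordinates $\sqrt{t_i}\,e_i$ with the $e_i$ orthonormal. Then

$$\mathcal L_{\rm sp}=\sum_i\big(t_i^2-2t_i\langle e_i,Te_i\rangle\big)\ge-\sum_i\langle e_i,T^2e_i\rangle\ge-\sum_i\rho_i^2,$$

where the last step is Ky Fan's principle. The scaled leading eigenfunctions attain equality. Conversely, equality forces the $e_i$ to span the leading eigenspace and $t_i=\langle e_i,Te_i\rangle>0$. ∎

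### A.4 Proof of Lemma 3.3

Put $t=s^j$. We claim that $Q_j$ is the filled law of the following skeleton. The root is *old*. An old node has $\mathrm{Poisson}((t+(1-t)s)\kappa)$ word slots. Below depth $L$, it also has $\mathrm{Poisson}(td)$ old children and $\mathrm{Poisson}((1-t)sd)$ children carrying view skeletons.

This holds for $j=0$. Under a filled law, redrawing the labels from their posterior preserves the joint law of the marked tree and its labels. The remaining steps of Lemma 3.1 then produce a filling of the updated skeleton. View skeletons stay view skeletons because $s\cdot s+ps=s$. The rates at old nodes update correctly because $s(1-t)s+ps=(1-st)s$. This proves the claim.

**(a)** The likelihood ratio of two filled laws is that of their unmarked skeletons. Let $z_r$ be the second moment of $dQ_j/dP$ under $P$ at depth $r$, with $z_{-1}=0$. For Poisson processes with intensities $\eta'$ and $\eta$, this second moment is $\exp\int(d\eta'/d\eta-1)^2d\eta$. Therefore

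$$\log z_r\le\frac{t^2}{s}\,(d\,z_{r-1}+\kappa).$$

If $t^2(2d+R)/s\le\log2$, induction gives $z_r\le2$ for all $r$. Cauchy–Schwarz proves (a).

**(b)** Let $I_j^{(r)}$ be the information under $Q_j$ at depth $r$. For $j\ge1$ we have $td\lambda^2\le\sigma$, so (3) applies with

$$\alpha\le\sigma I_j^{(r-1)}+\sigma I^{(r-1)}+K\varepsilon\le\sigma I_j^{(r-1)}+C\varepsilon.$$

The induction in A.2(a) gives $I_j^{(r)}\le C\varepsilon$. ∎

### A.5 Proof of Theorem 2.4

Let $\psi\perp1$ be a unit eigenfunction with eigenvalue $\rho>s$. Write $\psi=\ell+h$, where $\ell$ is its projection onto $\mathcal A$, and put $u=\mathbb E[\ell\,\chi(y)]$. Since $\mathbb E\ell=0$, iterating (1) gives

$$\rho^k\psi=s^k\ell+p\sum_{j=0}^{k-1}s^{k-1-j}\,u\cdot T^jm+T^kh.\tag{6}$$

This identity is valid for every drop rate. It holds at every tree in the support, because each has positive mass under $P$.

**The remainder is small.** Let $p>p_*$, so that $I\le C\varepsilon\le c_*/2$. By (1) and (2),

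$$\rho\|h\|^2=\langle T\psi,h\rangle\le|u|\sqrt I\,\|h\|+(s+I-c_*)\|h\|^2.$$

Hence $\|h\|\le C|u|\sqrt\varepsilon$.

**The affine part is informative.** Let $\mathcal A_0$ be the affine functions with mean zero in every class. It has codimension $K$ in $\mathcal A$, and $T$ acts on it as multiplication by $s$. Thus $\psi\perp\mathcal A_0$.

If $\ell_0\in\mathcal A_0$ has word coefficients $b_w$, conditioning on $y$ gives

$$\mathbb E[\ell_0\,g]=s\sum_wb_w\bar\nu(w)\theta(w)=\mathbb E[\ell_0\,\chi(y)]=0.$$

So $\mathcal A$ is the orthogonal sum of $\mathcal A_0$, the constants, and the span of the coordinates of $g$. It follows that $\ell=b\cdot g$ for some $b$. In particular, $\ell$ is linear in the keyword counts.

For any function $\ell=b\cdot g$, we have $u=sJb$ and $\|\ell\|^2=b^\top(sJ+s^2J^2)b$. Assumption 2.1 gives

$$c\sqrt\varepsilon\,\|\ell\|\le|u|\le\sqrt\varepsilon\,\|\ell\|.\tag{7}$$

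Consequently $\|h\|\le C\varepsilon$.

**The probe.** Apply this to orthonormal eigenfunctions $\psi_i=\ell_i+h_i$, for $1\le i<K$. The Gram matrix of the $\ell_i$ is the identity up to $O(\varepsilon^2)$. By (7), the matrix $U$ with rows $u_i^\top$ has an inverse of norm at most $C/\sqrt\varepsilon$. With $k=k_0$, define

$$\hat m=(ps^{k-1}U)^{-1}\big(\rho_i^k\psi_i-s^k\ell_i\big)_{1\le i<K}.$$

By (6),

$$\hat m=m+\sum_{j=1}^{k-1}s^{-j}T^jm+(ps^{k-1}U)^{-1}(T^kh_i)_{1\le i<K}.\tag{8}$$

Lemma 3.3 gives

$$\mathbb E_0|T^jm|\le\mathbb E_{Q_j}|m|\le C\sqrt\varepsilon\quad(j\ge1),\qquad \mathbb E_0|T^kh_i|\le\sqrt2\,\|h_i\|\le C\varepsilon.$$

Therefore $\mathbb E_0|\hat m-m|\le C\sqrt\varepsilon$. Under the stationary law $P$, every term of (8) has $L^2$ norm at most $C\sqrt\varepsilon$, so $\mathbb E|\hat m|\le C\sqrt\varepsilon$.

Set $W_a=\pi_a(1+\chi(a)\cdot\hat m)$. By Lemma 3.2, the functions $1$ and $\psi_i$ are linear in $f$. Since $\sum_a\pi_a|\chi(a)\cdot z|\le|z|$, both bounds of the theorem follow.

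The excess error of $\arg\max_aW_a$ at $x$ is at most $\min\{1,\|W(x)-q(x)\|_1\}$. Finally, deleting the terms $\ell_i$ changes $W$ only when the root has a keyword, which has probability at most $\kappa_0$. ∎

### A.6 Proof of Theorem 2.5

Identify the labels with $\pm1$ and take $\chi(y)=y$. The coordinates of $f$ span $1$ and a unit eigenfunction $\psi\perp1$ with eigenvalue $\rho>s$. Put $\beta=\mathbb E[y\psi]=\langle\psi,m\rangle$. By (2),

$$0<\rho-s\le p\beta^2-c_*\operatorname{dist}(\psi,\mathcal A)^2.$$

We may therefore choose the sign of $\psi$ so that $\beta>0$. In the notation of A.5, $\|h\|\le C\beta$ and $|u|\le\beta+\|h\|\le C\beta$. Since $m(\varnothing)=0$, we also have $\beta^2\le I\le1-c_1$, and hence

$$\rho\le1-pc_1.\tag{9}$$

Lemma 2.3(b) gives $I_0:=\mathbb E_0m^2\ge c$ and $I^{(L-2)}\ge c$.

**Step 1: the scale of $\psi$ on original nodes.** Apply (6) with $k=k_0$, using $|m|\le1$ and Lemma 3.3(a). Since $\mathbb E_0[y\ell]=u/s$, we get

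$$\mathbb E_0\big|\psi-(s/\rho)^{k_0}\ell\big|\le C\beta,\qquad|\mathbb E_0[y\psi]|\le C\beta.\tag{10}$$

**Step 2: monotonicity.** Order the labels naturally and the words by $\theta$. If the nontrivial eigenvalue of $B$ is negative, reverse both orders at odd depths. Compare trees with the same skeleton word by word.

The law of a child's label, and the law of a word, increase stochastically with the label that generates it. Conversely, the log-likelihood ratio of a subtree for its larger root label is a sum of increasing functions of its root words and of its children's log-likelihood ratios. So it increases in every word. Drawing posterior labels from the root downwards therefore couples them monotonically for two ordered trees.

By Lemma 3.1, two chains started from ordered trees can thus be coupled to share their skeletons while their words and labels remain ordered. Hence $T$ preserves bounded increasing functions. The function $m$ is increasing, and $\rho^{-k}T^km\to\beta\psi$ in $L^2(P)$, hence pointwise. So $\psi$ is increasing.

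**Step 3: fresh items carry signal.** Let $M$ be the number of root items of a view, and put $\beta_M=\mathbb E[y\psi\mid M]$. Given the skeleton, the words under $y=+1$ dominate those under $y=-1$. So $\beta_M\ge0$.

We have $\mathbb E\beta_M=\beta$. Also $\mathbb E[y\ell\mid M]=uM/\mathbb EM$ and $\|h\|\le C\beta$, so $\mathbb E\beta_M^2\le C\beta^2$. By Cauchy–Schwarz, $\mathbb E[\beta_M\mathbf 1_{M\le M_1}]\ge\beta/2$ for some constant $M_1$.

A root carrying only the fresh items of Lemma 3.1 has $p$ times the item intensity of a view. Given $M$ and $y$, it has the law of a view, and the likelihood ratio of $M$ is at least $p^M$. Therefore

$$\beta_{\rm fr}:=\mathbb E_{\rm fresh}[y\psi]\ge p^{M_1}\beta/2.\tag{11}$$

**Step 4: bare children amplify $\psi$.** Let $Z$ count the bare children of the root of $v^0$. It is Poisson with mean $de^{-d-\kappa}$ and is independent of $y$ and the other root items. The posterior $m$ does not depend on $Z$.

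Fix $k\ge k_0$ and put $n=\lceil As^{-k}\rceil$, where the constant $A$ is chosen below. Run the chain $T$ from $X_0\sim P_0(\cdot\mid Z=n)$, whose true root label is $y$. Let $y_j$ be the root label drawn in the step from $X_j$ to $X_{j+1}$. Then $\mathbb E[yy_0]=I_0$.

As in A.4, $X_j$ has a filled law with root label $y_{j-1}$. Thus

$$2\Pr(y_j\ne y_{j-1})=\mathbb E[1-m(X_j)^2],$$

and this is the least mean squared error for estimating $y_{j-1}$ from $X_j$. It is unchanged if the initially bare children are marked.

Each marked child survives to time $j$ with probability $s^j$. It then carries $\mathrm{Poisson}((1-s^j)sd)$ view subtrees of depth $L-2$. Sum $m$ over all these subtrees. Given $y_{j-1}$, this is a sum of $n$ independent terms, each with mean

$$s^j(1-s^j)\,sd\lambda^2I^{(L-2)}\,y_{j-1}$$

and second moment at most $Cs^j$. Rescaling gives an unbiased estimator of $y_{j-1}$ with variance at most $C/(ns^j)$. Consequently,

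$$\mathbb E[yy_k]\ge I_0-\sum_{j=1}^k\frac C{ns^j}\ge I_0-\frac CA\ge\frac{I_0}2,$$

for a constant $A$ that does not depend on $k$.

Now couple the chains conditioned on $y=+1$ and $y=-1$ monotonically, and mark their states and labels by $\pm$. Then

$$\Pr(y_k^+>y_k^-)=\mathbb E[yy_k]\ge I_0/2.$$

The expected number of root items at time $k$ is at most $A+1+d+\kappa$. By Markov's inequality, there is a constant $M_2$, independent of $k$, such that with probability at least $I_0/4$ the labels differ and there are at most $M_2$ root items.

On that event, the next step deletes all these items with probability at least $p^{M_2}$. The two new trees then consist of fresh items generated from the labels $+1$ and $-1$. On every other outcome, $\psi(X_{k+1}^+)-\psi(X_{k+1}^-)\ge0$ by Step 2. Both terms are integrable by Lemma 3.3(a), so

$$2\rho^{k+1}\,\mathbb E_0[y\psi\mid Z=n]=\mathbb E\big[\psi(X^+_{k+1})-\psi(X^-_{k+1})\big]\ge\frac{I_0}4\,p^{M_2}\cdot2\beta_{\rm fr}.$$

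With (11), this gives $\mathbb E_0[y\psi\mid Z=n]\ge c\rho^{-k-1}\beta$, where $c$ does not depend on $k$.

**Step 5: no probe is close to the posterior.** Define

$$\Delta(\phi)=\mathbb E_0[y\phi\mid Z=n]-\mathbb E_0[y\phi].$$

By (9), (10) and Step 4, we can fix a constant $k$ for which $\Delta(\psi)\ge\beta$. Then $n$ is constant and $\Pr(Z=n)\ge c$, so $|\Delta(\phi)|\le C\,\mathbb E_0|\phi|$. Moreover, $\Delta$ vanishes on $m$ and on $\mathcal A$.

Suppose a probe $W$ has error $\zeta$. Then $W_+-W_-=t\psi+\ell'$ for some $t\in\mathbb R$ and $\ell'\in\mathcal A$, and $\mathbb E_0|t\psi+\ell'-m|\le\zeta$. Applying $\Delta$ gives $|t|\beta\le C\zeta$. By (10), some $\ell''\in\mathcal A$ therefore satisfies $\mathbb E_0|\ell''-m|\le C\zeta$.

Clipping $\ell''$ to $[-1,1]$ does not increase this distance. The clipped function depends only on the root's words and degree, so by (3) its correlation with $y$ is at most $C\sqrt\varepsilon$. Hence

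$$c\le I_0=\mathbb E_0[ym]\le C\sqrt\varepsilon+C\zeta.$$

For small $\varepsilon$, this bounds $\zeta$ below by a constant. ∎

### A.7 Proof of Proposition 2.6

For a random vector $F$, let $b(F)^2=\mathbb E|\mathbb E[F\mid y]-\mathbb EF|^2$. This is a seminorm bounded by the $L^2$ norm. By Cauchy–Schwarz,

$$b(f(v^+))^2=\sum_i|\mathbb E[f_i\,m]|^2\le I,\qquad\text{so}\qquad b(f(v^0))\le\delta_{aug}+\sqrt I.$$

Let $\bar\mu=\mathbb E\mu_y$. By convexity, $(\mathbb E|\mu_y-\bar\mu|^2)^{1/2}\le\delta_{aug}+\sqrt I$ as well. Jensen's inequality and Cauchy–Schwarz give

$$\hat{\mathcal L}_{\rm CE}\ge\log K-\mathbb E\big[f(v^0)\cdot(\mu_y-\bar\mu)\big]\ge\log K-(\delta_{aug}+\sqrt I)^2.\qquad∎$$

### A.8 Proofs of Corollary 3.4 and Proposition 3.5

For a whitened encoder, Jensen's inequality gives $\tau\mathcal L_{\rm NCE}\ge-\sum_i\langle f_i,Tf_i\rangle$. For a fixed bounded whitened encoder, the difference between the two sides tends to zero as $\tau\to\infty$. Bounded encoders are dense among whitened ones, so

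$$\sum_i\langle f_{\tau,i},Tf_{\tau,i}\rangle\to\sum_{i=1}^{K-1}\rho_i.$$

These eigenvalues are separated from the rest of the spectrum on $1^\perp$. Hence rotations of $f_\tau$ converge to $(\psi_i)_{1\le i<K}$ in $L^2(P)$, and therefore pointwise. Substitute them into the probe of A.5. Bounded convergence for $\min\{1,\|W-q\|_1\}$ under $P_0$ proves the corollary.

For the proposition, the tree $[w]$ arises in Lemma 3.1 either by keeping one occurrence of $w$ or by adding a fresh one. The probability of $\varnothing$ does not depend on the drawn labels. Thus

$$\frac{T(x,[w])}{T(x,\varnothing)}=\frac sp\,n_w(x)+ps\,\bar\nu(w)\big(1+\theta(w)\cdot m(x)\big),\qquad\frac{P([w])}{P(\varnothing)}=s\bar\nu(w).$$

Dividing the first ratio by the second proves the claim. ∎

## B Related Work

**Contrastive Learning Theory.** The description of the optimum by eigenfunctions is due to HaoChen et al. (2021); see also Johnson et al. (2023). Betser et al. (2026) bound alignment by maximal correlation, and (4) is a class-conditional bound of that kind.

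The closest results on posterior recovery are those of Tosh et al. They recover topic posteriors from disjoint parts of a document by evaluating a critic on landmark documents (2021a), and Proposition 3.5 adapts that idea. They also obtain near-optimal prediction from redundant views (2021b), where the benchmark is the information in the views. Our views overlap, our embedding has $K$ dimensions, and our benchmark is the posterior of an original node that is far more informative than a view.

Tamkin et al. (2023) show that label-destroying augmentation can help because corrupting one feature promotes the learning of others. In Theorem 2.4, the destroyed label itself is recovered. Ji et al. (2023) analyze masking with linear encoders, for which the architecture fixes the extension from views to original inputs. Here the objective alone determines that extension.

**Learning on Sparse Graphs.** Baranwal et al. (2023) show that message passing can implement the locally Bayes-optimal classifier. Chen et al. (2026) give finite-sample guarantees for community detection after link-prediction pretraining. To our knowledge, no earlier work shows that a contrastive objective attains the local Bayes posterior from views below the Kesten–Stigum threshold, or that it stops doing so above that threshold.
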